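# A Short Proof of Karmarkar's Bound for Linear Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Karmarkar's theorem that a linear program with integer data can be solved exactly in $O(n^{3.5}L)$ arithmetic operations on $O(L)$-bit numbers. Here $n$ counts variables and constraints, and $L$ is the input length. The proof uses a different algorithm. We show that if $z^TMz\ge0$ for all $z$, then from *every* positive vector $x$ a step costing $O(n^3)$ operations leads to a positive vector $x'$ with $1/x'-Mx'\le(1/x-Mx)/(1+\theta)$ in each coordinate, where $\theta$ is of order $1/\sqrt n$. The argument needs no potential function, no neighborhood of a central path and no feasible starting point.

## 0. Remarks on the Result

### 0.1 The Worst-Case Bound

Consider a linear program with integer data,

$$\text{minimize } c^T\xi\quad\text{subject to } A\xi\ge b,\ \ \xi\ge0. \tag{LP}$$

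Let $n\ge3$ be one more than the total number of variables and rows. Let $D\ge1$ bound the minors of $A$ in absolute value, and let $\alpha\ge1$ likewise bound the entries of $b$ and $c$.

**Main Theorem** (Karmarkar [1]). *Given (LP) and an integer $L\ge\log_2(nD\alpha)$, a deterministic algorithm finds an exact optimal solution, or correctly reports that the program is infeasible or that it is unbounded, in $O(n^{3.5}L)$ arithmetic operations on $O(L)$-bit numbers.*

Karmarkar charges $O(L)$ per operation and writes this as $O(n^{3.5}L^2)$. A constant multiple of the input length is an admissible $L$. So is his subdeterminant measure plus $\log_2 n$, a term that also occurs in his iteration bound. An equation can be written as two inequalities without changing $D$.

Section 6.3 also obtains, in fewer steps, the approximation guarantee of his Theorem 1 for real data in his canonical form. Both results are proved for the algorithm of Section 2. We do not analyze his projective iteration, and we claim no new complexity bound.

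### 0.2 Earlier Proofs

Blair [2] and Padberg [3] shortened the analysis of the projective step. That route takes $O(nL)$ steps, and needs amortized rank-one updates to reach the exponent 3.5.

Short-step path following, begun by Renegar [4], avoids the updates and gives the simplest earlier proofs we know [5, 6, 7, 8, 9]. These proofs maintain an invariant saying that the iterate is close to a central path. They arrange a problem for which it holds initially, bound the damage done by moving the target, and show that a Newton step repairs the damage.

### 0.3 What Is Simpler Here

Our step is valid at every positive vector, so there is no proximity invariant to establish or repair. The whole convergence proof is Section 4. It consists of a contraction with constant $1/2$ and an inequality between two numbers. The new idea, to our knowledge, is to dominate the quadratic term of the step by an absolute value, so that it never becomes an error to be tracked. The price is an inner loop of $O(\log n)$ matrix-vector products, and a small diagonal perturbation in the bit analysis.

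Sections 5 and 6 treat round-off and exact termination in full. They use Cramer's rule and two textbook facts, stated in Section 6.1.

### 0.4 Sources of the Ideas

The closest earlier work is that of Khachiyan and Kalantari [6]. For symmetric positive semidefinite $M$ they follow, by Newton's method, the curve $F(x)=tF(e)$ in the notation below. For skew-symmetric $M$ this curve is a rescaled central path of the self-dual embedding of Ye, Todd and Mizuno [7]. We replace the equation by an inequality.

Jiang, Kyng and Zöcklein [10] also pair one matrix inversion with a coordinatewise fixed-point problem. They solve the centering equation itself, keep a neighborhood invariant, and obtain a much faster randomized algorithm by a longer argument. Repeated solves with one matrix also occur in higher-order methods such as Potra's [11].

Inequality (3) is Minty's [12]. For absolute value equations, see [13]. The skew-symmetric formulation is due to Goldman and Tucker [14]. Section 5.1 is a backward error analysis in Wilkinson's manner [15], and Section 6.1 is a variant of the termination procedure of Mehrotra and Ye [16].

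## 1. Informal Outline

Products, reciprocals, absolute values and inequalities of vectors are taken coordinatewise. We write $e$ for the all-ones vector and $X=\operatorname{diag}(x)$. The norm $\|\cdot\|$ is the Euclidean norm or its operator norm.

### 1.1 The Goal

Linear programming reduces to finding, for a skew-symmetric matrix $M$, a vector $z$ with

$$z\ge0,\qquad Mz\ge0,\qquad z+Mz>0. \tag{1}$$

For $x>0$ put

$$F(x)=1/x-Mx.$$

If $F(x)\le\varepsilon e$, then $Mx\ge-\varepsilon e$, and in each coordinate $x$ or $Mx+\varepsilon e$ is at least 1. Such an $x$ nearly satisfies (1). Our goal is therefore to push down an upper bound on $F$.

### 1.2 The Quadratic Term

Multiply each $x_i$ by $(1+u_i)/(1+\theta)$, and put $v=XMXu$. We shall see that the bound on $F$ shrinks by the factor $1+\theta$ whenever

$$1+u_i+v_i+u_iv_i\ge(1+\theta)^2\quad\text{for all } i.$$

A linear solve lets us prescribe $u+v$. The obstacle is $u_iv_i$, which may be negative. We pay for it in advance by asking for

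$$u+v=4\theta e+\tfrac12|u|.$$

Repeated substitution solves this equation. For $\theta\le1/(16\sqrt n)$ the solution has $|v_i|\le\frac12$, so the term $\frac12|u_i|$ covers $u_iv_i$.

## 2. Main Algorithm

### 2.1 Problem Definition

The input is a real $n\times n$ matrix $M$ that is *monotone*, meaning that $z^TMz\ge0$ for all $z$. Skew-symmetric matrices are monotone. Given $\varepsilon>0$, we seek $x>0$ with $F(x)\le\varepsilon e$. Arithmetic is exact until Section 5.

### 2.2 Description of the Algorithm

Let $m$ be the least integer with $2^m\ge16\sqrt n$, and let $\theta=2^{-m}$. Start from any $x^{(0)}>0$, and obtain $x^{(k+1)}$ from $x=x^{(k)}$ as follows.

1. Put $K=XMX$ and $H=(I+K)^{-1}$.
2. Put $u=0$, and repeat $m$ times: $\ u\leftarrow H\left(4\theta e+\tfrac12|u|\right)$.
3. Return $x(e+u)/(1+\theta)$.

A step takes $O(n^3+mn^2)=O(n^3)$ operations.

## 3. Performance of the Algorithm

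We state the results from the top down, and prove them in the reverse order in Section 4.

### 3.1 The Top Level

**Theorem 1.** *Let $M$ be monotone and $x^{(0)}>0$. Then all iterates are positive, and $F(x^{(k)})\le(1+\theta)^{-k}F(x^{(0)})$. In particular, if $F(x^{(0)})\le Re$ with $R>0$, and $q$ is a positive integer, then $F(x^{(k)})\le2^{-q}Re$ for $k=q/\theta<32q\sqrt n$.*

### 3.2 The Basic Step

**Theorem 2.** *Let $x>0$ and $K=XMX$. Suppose that $u$ satisfies*

$$e+u>0,\qquad (e+u)(e+Ku)\ge(1+\theta)^2e. \tag{2}$$

*Then $x'=x(e+u)/(1+\theta)$ is positive, and $F(x')\le F(x)/(1+\theta)$.*

### 3.3 The Inner Loop

**Theorem 3.** *If $K$ is monotone, then $H=(I+K)^{-1}$ exists and $\|H\|\le1$. The vector $u$ computed in line 2 satisfies*

$$\|u\|\le\tfrac12,\qquad\|Ku\|\le\tfrac12,\qquad(e+u)(e+Ku)\ge(1+3\theta)e.$$

## 4. Analysis of the Algorithm

**Proof of Theorem 3.** Since $z^TKz\ge0$,

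$$\|z+Kz\|^2\ge\|z\|^2+\|Kz\|^2. \tag{3}$$

Hence $H$ exists, $\|H\|\le1$ and $\|KH\|\le1$.

Let $u^0=0,u^1,\dots,u^m=u$ be the successive vectors in line 2, and put $v=Ku$. We have $\|4\theta e\|\le\frac14$. So if $\|u^j\|\le\frac12$, then $4\theta e+\frac12|u^j|$ has norm at most $\frac12$, and therefore so do $u^{j+1}$ and $Ku^{j+1}$. By induction, $\|u\|,\|v\|\le\frac12$.

The map in line 2 at least halves distances, so $\|u^m-u^{m-1}\|\le2^{-m}=\theta$. Thus

$$u+v=4\theta e+\tfrac12|u^{m-1}|\ge3\theta e+\tfrac12|u|.$$

Since $|v_i|\le\frac12$, we have $u_iv_i\ge-\frac12|u_i|$. Adding the two inequalities gives $(1+u_i)(1+v_i)\ge1+3\theta$. ∎

**Proof of Theorem 2.** Clearly $x'>0$. By (2),

$$(1+\theta)\,xF(x')=\frac{(1+\theta)^2}{e+u}-K(e+u)\le(e+Ku)-K(e+u)=e-Ke=xF(x).$$

Divide by $(1+\theta)x$. ∎

**Proof of Theorem 1.** The matrix $XMX$ is monotone and $1+3\theta\ge(1+\theta)^2$. So Theorem 3 supplies (2) at every step, and Theorem 2 applies. For the last assertion, use $(1+\theta)^{1/\theta}\ge2$. ∎

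## 5. Computation with Short Numbers

In this section and in Section 6.1, $M$ is an integer skew-symmetric matrix of order $n\ge3$. Its minors are bounded in absolute value by $\Delta\ge1$, and we are given a power of two $U=2^\ell\ge n\Delta$.

**Theorem 4.** *A vector $x>0$ with $F(x)\le U^{-3}e$ can be found in $O(n^{3.5}\ell)$ operations on $O(\ell)$-bit numbers. Its coordinates have a common denominator $U^{O(1)}$.*

We round to multiples of $\rho=U^{-C}$, where $C$ is a sufficiently large absolute integer constant.

### 5.1 Computing the Inverse

**Lemma 5.1.** *Let $K$ be monotone with rational entries of $O(\ell)$ bits, and let $H=(I+K)^{-1}$. A matrix $\tilde H$ of multiples of $\rho$, with $\|\tilde H-H\|=O(n^2\rho)$, can be computed in $O(n^3)$ operations on $O(\ell)$-bit numbers. The constant in the error bound is absolute.*

**Proof.** Perform $n$ stages of Gaussian elimination, with diagonal pivots, on

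$$G=\begin{pmatrix}I+K&I\\-I&0\end{pmatrix},$$

rounding every updated entry. Changing an entry of the trailing block has the same effect as changing that entry of $G$ by the same amount. So at each stage the trailing block is an exact Schur complement in some $G+E$, where the entries of $E$ are at most $n\rho$ in absolute value. Thus $\|E\|\le2n^2\rho\le\frac12$.

Every leading block $J$ of $G+E$ of order at most $n$ satisfies $z^TJz\ge\frac12\|z\|^2$, so $\|J^{-1}\|\le2$. Hence no pivot vanishes, and each trailing block has norm at most $\|G+E\|+2\|G+E\|^2$. All stored numbers therefore have $O(\ell)$ bits.

The final block is

$$\tilde H=E_{22}+(I-E_{21})(I+K+E_{11})^{-1}(I+E_{12}),$$

where the $E_{ij}$ are the $n\times n$ blocks of $E$. Since $\|H\|\le1$ and $\|(I+K+E_{11})^{-1}-H\|\le2\|E\|$, we get $\|\tilde H-H\|=O(\|E\|)$. ∎

### 5.2 The Modified Algorithm

Put $T=5\ell/\theta$ and $\delta=U^{-4}/(3T)$. Both $T$ and $1/\delta$ are $U^{O(1)}$. Run $T$ steps from $x=e$, with three changes.

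- Use the monotone matrix $M+\delta^2I$ in place of $M$. Its function is $F_\delta(x)=F(x)-\delta^2x$.
- In line 2, use $\tilde H$ and round after each repetition. Call the result $\tilde u$.
- In line 3, round *upward*.

**Proof of Theorem 4.** We show by induction that every step satisfies (2) and increases each $x_i$ by at most $2/\delta$. Consider a step, and suppose this is true of the earlier ones. Then

$$0<x_i\le3T/\delta, \tag{4}$$

so $\|K\|\le U^{O(1)}$, with an exponent independent of $C$.

Let $u$ be the vector that exact arithmetic would give at the current $x$. We have $\|\tilde H\|\le\frac32$. So each repetition in line 2 multiplies the previous error by at most $\frac34$ and adds $O(n^2\rho)$. Hence $\|\tilde u-u\|=O(n^2\rho)$, and for large $C$ both $\|\tilde u-u\|$ and $\|K\tilde u-Ku\|$ are at most $\theta/8$.

By Theorem 3, the coordinates of $e+u$ and $e+Ku$ lie in $[\frac12,\frac32]$, and

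$$(e+\tilde u)(e+K\tilde u)\ge\left(1+3\theta-\tfrac38\theta\right)e\ge(1+\theta)^2e.$$

Thus $\tilde u$ satisfies (2). Since $M$ is skew-symmetric,

$$\delta^2\|X\tilde u\|^2=\tilde u^TK\tilde u\le\|\tilde u\|\,\|K\tilde u\|\le1.$$

So $x_i$ grows by at most $1/\delta+\rho\le2/\delta$. This completes the induction. By (4) and Lemma 5.1, each step takes $O(n^3)$ operations on $O(\ell)$-bit numbers.

Rounding $x$ upward cannot increase $1/x$, so it raises each coordinate of $F_\delta$ by at most $U\rho$. Also $F_\delta(e)\le Ue$, and $(1+\theta)^T\ge U^5$. By Theorem 2 and (4), the last iterate satisfies

$$F(x)=F_\delta(x)+\delta^2x\le\left(U^{-4}+TU\rho+3T\delta\right)e\le3U^{-4}e\le U^{-3}e$$

for large $C$. ∎

## 6. Extensions of the Main Algorithm

### 6.1 An Exact Solution

A solution of $Gw=h$ is *basic* if its nonzero coordinates belong to linearly independent columns. Suppose $G$ is an integer matrix with $n$ rows and minors at most $\Delta$ in absolute value. Then Cramer's rule gives

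$$\|w\|_\infty\le n\Delta\|h\|_\infty\le U\|h\|_\infty\quad\text{for every basic solution } w. \tag{5}$$

We use two textbook facts.

**(a)** Every nonnegative solution of $Gw=h$ is a convex combination of nonnegative basic solutions, plus a nonnegative solution of $Gw=0$ [17, Chapter 8].

**(b)** Gaussian elimination finds a basic solution of a consistent $n\times n$ integer system in $O(n^3)$ operations. The numbers used have bit length at most a constant times that of the largest minor of the augmented matrix [18].

**Theorem 5.** *From the vector $x$ of Theorem 4, a solution $z$ of (1) can be found in $O(n^3)$ further operations on $O(\ell)$-bit numbers.*

**Proof.** Put $s=Mx+U^{-3}e$, so that $s\ge1/x>0$. Apply (a) and (5) to the system $s-Mx=U^{-3}e$ in the unknowns $(x,s)$. This gives

$$(x,s)=(x^0,s^0)+(w,Mw),\qquad x^0,s^0\le U^{-2}e,\qquad w\ge0,\quad Mw\ge0.$$

As $w^TMw=0$, for each $i$ one of $w_i$ and $(Mw)_i$ vanishes. Hence $\min(x_i,s_i)\le U^{-2}$. Since $x_is_i\ge1$, it follows that $\max(x_i,s_i)\ge U^2$.

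Let $B=\{i:x_i>s_i\}$. Consider the following system in $y$:

$$(My)_i=(Mx)_i\quad(i\in B),\qquad\qquad y_i=x_i\quad(i\notin B).$$

It is consistent, because $x$ solves it. After clearing the common denominator, (b) finds a basic solution $y$ within the stated cost. The right-hand sides are at most $U^{-2}$ in absolute value. So (5) gives $\|y\|_\infty\le U^{-1}$, and then $\|My\|_\infty\le1$.

Put $z=x-y$. For $i\in B$ we have $(Mz)_i=0$ and $z_i\ge U^2-1>0$. For $i\notin B$ we have $z_i=0$ and $(Mz)_i\ge U^2-2>0$. ∎

### 6.2 General Linear Programs

**Proof of the Main Theorem.** Take

$$M=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}.$$

A nonzero minor that avoids the last row and column is, up to sign, a product of at most two minors of $A$. Expanding along the last row and column bounds every minor of $M$ by $\Delta=n^2D^2\alpha^2$. So we may take $U=2^{3L}$.

Within the stated cost, Theorems 4 and 5 give a solution $z=(\eta,\xi,\tau)\ge0$ of (1). It satisfies

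$$A\xi\ge\tau b,\qquad A^T\eta\le\tau c,\qquad b^T\eta\ge c^T\xi,$$

and the last inequality is strict if $\tau=0$. There are three cases.

1. *$\tau>0$.* Then $\xi/\tau$ is feasible. It is optimal, since every feasible $\xi'$ has $\tau c^T\xi'\ge\eta^TA\xi'\ge b^T\eta\ge c^T\xi$.
2. *$\tau=0$ and $b^T\eta>0$.* Then (LP) is infeasible, since a feasible $\xi'$ would give $0\ge\eta^TA\xi'\ge b^T\eta$.
3. *$\tau=0$ and $b^T\eta\le0$.* Then $c^T\xi<0$, $A\xi\ge0$ and $\xi\ge0$, so (LP) is unbounded if it is feasible. A second run with $c=0$ decides feasibility, because it must end in case 1 or case 2. ∎

### 6.3 Karmarkar's Canonical Form

This section is not needed for the Main Theorem. It recovers the guarantee of Theorem 1 of [1], whose cost does not depend on the size of the data.

**Theorem 6.** *Let $c\in\mathbb R^d$, and let $A$ be a real matrix with $d$ columns and at most $d$ rows. Suppose that $a_0=e/d$ lies in $S=\{\xi\ge0:A\xi=0,\ e^T\xi=1\}$, and that the minimum of $c^T\xi$ on $S$ is zero. For any integer $q\ge1$, a point $\xi\in S$ with $c^T\xi\le2^{-q}c^Ta_0$ can be found in $O(\sqrt d\,(q+\log d))$ steps of $O(d^3)$ exact arithmetic operations each.*

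**Proof.** Put $\beta=2^{-q}c^Ta_0$. If $\beta=0$, return $a_0$. Otherwise let $P$ be the orthogonal projection onto

$$V=\{(\xi,\ e^T\xi-c^T\xi/\beta):A\xi=0\}\subseteq\mathbb R^{d+1},$$

which is computable in $O(d^3)$ operations. Any positive vector of $V$ yields an answer $\xi/e^T\xi$.

Let $\xi^*$ be optimal and $t=2^{-q-1}$. The point $(1-t)\xi^*+ta_0$ gives a vector $w\in V$ with $w\ge(t/d)e$ and $e^Tw=\frac32$.

Apply Theorem 1 to $M=\begin{pmatrix}0&P\\-P&0\end{pmatrix}$, starting from $e$, where $F(e)\le(1+\sqrt{d+1})e$. Put $\varepsilon=t/(2d)$. Within the stated number of steps we obtain $x=(y,z)>0$ with

$$1/y-Pz\le\varepsilon e,\qquad 1/z+Py\le\varepsilon e.$$

The second inequality gives $w^Ty=w^TPy\le\frac32\varepsilon$, so $y\le\frac34e$. The first then gives $Pz>0$, and $Pz\in V$. ∎
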